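# Limits of Feedback Improvement for Subdifferential Estimates in Convex Discrete Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** An and Toan [Acta Math. Vietnam. 43, 201–217 (2018)] bounded the subdifferential of the optimal value function of a convex discrete optimal control problem by an adjoint system built from partial subdifferentials. A linear feedback change of the control alters this estimate but not the value function. We determine how much such changes can gain in the worst case, for parameter-independent costs and no active control constraints.

Suppose that there are at most $m$ inputs per stage and that the subdifferentials of the costs have asymmetry at most $\alpha$ about some multiplier. Then one feedback makes the estimate accurate within the factor $\Lambda=1+(1+\alpha)\lambda_m$, where $\lambda_m$ is the maximal projection constant. The intersection of the estimates over all feedbacks is exact. Our main result is that, for every $\tau<\Lambda$ and all large horizons $N$, there are problems of state dimension $O(N)$ for which any $e^{cN}$ feedbacks together still lose a factor $\tau$. For a fixed initial state, exponentially many feedbacks suffice for the factor $1+\varepsilon$. If the kernel condition of An and Toan also holds, a number independent of $N$ suffices.

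## 1 Introduction

A discrete control process has many equivalent descriptions, because the control can be measured from any linear function of the current state. The optimal value does not depend on this choice, but an estimate of its subdifferential may.

Subdifferentials of optimal value functions in mathematical programming were estimated by Mordukhovich, Nam and Yen [17], and computed in the convex case by An and Yen [4]. For discrete control problems we refer to [2, 8, 21]. An and Toan [3] treated convex problems in Banach spaces. Under a kernel condition, they obtained an upper estimate which uses only the *partial* subdifferentials of the costs and is exact for differentiable costs. Adjoint inclusions with *joint* subdifferentials are exact by classical convex duality (see [10, 19] and Proposition 1). To our knowledge, the accuracy that feedback changes can give to the estimate of [3] has not been studied.

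This paper determines that accuracy in the worst case, for costs independent of the parameter and without active control constraints. The original estimate can be too large by any factor, even for scalar systems. Its intersection over all feedback reformulations, however, is exact. Suppose now that there are at most $m$ inputs per stage and an $\alpha$-balanced multiplier, a quantitative form of strict complementarity defined in Subsection 2.3. We prove the following.

- One feedback reduces the loss to $\Lambda=1+(1+\alpha)\lambda_m$, for all horizons and state spaces. The constant is sharp, even under the assumptions of [3]. For $\alpha=1$ and $m=1,2,3$ it equals $3$, $11/3$ and $2+\sqrt5$.
- No number of feedbacks subexponential in the horizon guarantees a smaller constant. This is the main result. The examples have polyhedral costs and state dimension $O(N)$, and they violate the kernel condition.
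- For a fixed initial state and $0<\varepsilon\le1$, the loss $1+\varepsilon$ is reached with $(10\alpha/\varepsilon)^{(m+1)N}$ feedbacks. Under the kernel condition, $(10\alpha/\varepsilon)^{m+1}$ feedbacks suffice.

Thus the kernel condition, which is not needed for the validity of the estimate, has an exponential effect on the cost of improving it.

The upper bound for one feedback is a short application of projection constants [6, 9, 13, 15]. The main lower bound needs more, since intersecting two poor estimates can give a good one. Its proof combines a dual certificate in the spirit of Chalmers and Metcalf [7] with random polytopes of the kind used by Gluskin [12] and Szarek [20]. The main difficulty is that the feedback gains are unbounded. The closest analogues we know are in robust optimization, where Bertsimas and Goyal [5] bound the loss of one affine policy, and El Housni and Goyal [11] prove lower bounds for piecewise static policies with few pieces.

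Section 2 states the problem and collects auxiliary results. Section 3 proves the lower bound for a sum of sublinear functions. Section 4 contains three theorems on the control problem, and Section 5 discusses examples.

## 2 Problem Formulation and Auxiliary Results

We first describe the control problem and its reformulations. We then define the loss of an estimate and recall two known results.

### 2.1 Control problem

Let $X_0,\dots,X_N$ and $U_k,W_k$, $k=0,\dots,N-1$, be real Banach spaces. The zero space is allowed. The data are

- a nonempty convex set $C\subset X_0$;
- continuous linear operators $A_k:X_k\to X_{k+1}$, $B_k:U_k\to X_{k+1}$ and $T_k:W_k\to X_{k+1}$;
- continuous convex functions $h_k:X_k\times U_k\to\mathbb R$ for $k<N$, and $h_N:X_N\to\mathbb R$.

Write $z_k=(x_k,u_k)$ for $k<N$, and $z_N=x_N$. For $w=(w_0,\dots,w_{N-1})$, let $V(w)$ be the infimum of $\sum_{k=0}^Nh_k(z_k)$ subject to $x_0\in C$ and

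$$x_{k+1}=A_kx_k+B_ku_k+T_kw_k,\qquad k=0,\dots,N-1.\tag{1}$$

We fix a parameter $\bar w$ and assume that a solution $\bar z$ at $\bar w$ is given.

This is the problem of [3] with costs independent of $w$ and without control constraints. Convex constraints $u_k\in\Omega_k$ with $\bar u_k\in\operatorname{int}\Omega_k$ would not change $\partial V(\bar w)$, since local minimizers of convex problems are global.

In [3], system (1) is written as $Mz=Tw$. It is assumed there that $(w,z)\mapsto Mz-Tw$ has closed range and that $\ker T^*\subset\ker M^*$. Solving the recursion forward shows that $M$ is onto. Hence the first assumption always holds, and the second, the *kernel condition*, means that

$$\ker T_k^*=\{0\},\qquad k=0,\dots,N-1.\tag{2}$$

We assume (2) only where it is stated.

### 2.2 Feedback reformulations

A *feedback* is a sequence $F=(F_0,\dots,F_{N-1})$ of continuous linear operators $F_k:X_k\to U_k$. The substitution $u_k=v_k+F_kx_k$ replaces $A_k$ by $A_k+B_kF_k$ and $h_k$ by $\tilde h_k(x,v)=h_k(x,v+F_kx)$. It does not change $V$.

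For $p=(p_0,\dots,p_N)$ with $p_k\in X_k^*$, put $T^*p=(T_0^*p_1,\dots,T_{N-1}^*p_N)$. The estimate of [3] for the reformulated problem is the set $E(F)$ of all $T^*p$ such that

$$\begin{cases}-p_0\in N(\bar x_0;C),\qquad p_N\in\partial h_N(\bar x_N),\\ p_k-(A_k+B_kF_k)^*p_{k+1}\in\partial_x\tilde h_k(\bar x_k,\bar v_k),&k<N,\\ -B_k^*p_{k+1}\in\partial_v\tilde h_k(\bar x_k,\bar v_k),&k<N.\end{cases}\tag{3}$$

Here $N(\bar x_0;C)$ is the normal cone and $\bar v_k=\bar u_k-F_k\bar x_k$. The original estimate is $E(0)$.

For a sublinear function $q$ on a product $X\times U$ and a linear map $F:X\to U$, define

$$q^F(x,u)=q(x,Fx)+q(0,u-Fx).$$

Then

$$q^F\ge q,\qquad\text{and}\qquad q^F(x,u)=q(x,u)\ \text{ if }u=Fx\text{ or }x=0.\tag{4}$$

Let $q_k=h_k'(\bar z_k;\cdot)$ be the directional derivative. We abbreviate $q_k^{F_k}$ to $q_k^F$ and set $q_N^F=q_N$. Put

$$g_k(p)=(p_k-A_k^*p_{k+1},\,-B_k^*p_{k+1})\quad(k<N),\qquad g_N(p)=p_N.$$

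System (3) says exactly that $-p_0\in N(\bar x_0;C)$ and $g_k(p)\le q_k^F$ for all $k$.

We call $p$ a *multiplier* if $-p_0\in N(\bar x_0;C)$ and $g_k(p)\in\partial h_k(\bar z_k)$, that is, $g_k(p)\le q_k$, for all $k$. A *variation* is a solution $(z,w)$ of (1) with $x_0\in C-\bar x_0$. Every solution of (1) satisfies

$$\sum_{k=0}^N\langle g_k(p),z_k\rangle=\langle p_0,x_0\rangle+\langle T^*p,w\rangle.\tag{5}$$

The next statement is standard. We include the proof to show that (2) is not needed.

**Proposition 1.** *(a) The inclusion $w^*\in\partial V(\bar w)$ holds if and only if $w^*=T^*p$ for a multiplier $p$, and also if and only if $\langle w^*,w\rangle\le\sum_kq_k(z_k)$ for all variations.*

*(b) The inclusion $w^*\in E(F)$ holds if and only if $\langle w^*,w\rangle\le\sum_kq_k^F(z_k)$ for all variations. In particular, $\partial V(\bar w)\subset E(F)$.*

*Proof.* Let $\varphi_k$ be continuous convex functions with $\varphi_k(0)=0$. We claim that $\langle w^*,w\rangle\le\sum_k\varphi_k(z_k)$ for all variations if and only if $w^*=T^*p$ for some $p$ with $-p_0\in N(\bar x_0;C)$ and $g_k(p)\in\partial\varphi_k(0)$ for all $k$.

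Sufficiency follows from (5). For necessity, regard $z$ as a continuous linear function of $(x_0,u,w)$. The Fermat, sum and chain rules [14] give $(a_k,b_k)\in\partial\varphi_k(0)$, $a_N\in\partial\varphi_N(0)$ and $a\in-N(\bar x_0;C)$ such that

$$\sum_{k\le N}\langle a_k,x_k\rangle+\sum_{k<N}\langle b_k,u_k\rangle=\langle a,x_0\rangle+\langle w^*,w\rangle$$

for all $(x_0,u,w)$. Set $p_N=a_N$ and $p_k=a_k+A_k^*p_{k+1}$. Subtracting (5) gives $b_k=-B_k^*p_{k+1}$, $a=p_0$ and $w^*=T^*p$.

Now apply the claim to $h_k(\bar z_k+\cdot)-h_k(\bar z_k)$, to $q_k$ and to $q_k^F$. □

### 2.3 Balanced multipliers and the loss of an estimate

Let $\alpha\ge1$. A sublinear function $q$ is *$\alpha$-balanced* if $q(-z)\le\alpha q(z)$ for all $z$. Such a function is nonnegative, and the seminorm

$$\|z\|_q=q(z)+q(-z)$$

is at most $(1+\alpha)q(z)$.

A multiplier $\bar p$ is *$\alpha$-balanced* if all the functions $\bar q_k=q_k-g_k(\bar p)$ are. Equivalently,

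$$g_k(\bar p)-\partial h_k(\bar z_k)\subset\alpha\big(\partial h_k(\bar z_k)-g_k(\bar p)\big),\qquad k=0,\dots,N.$$

In finite dimensions, this holds for some $\alpha$ exactly when each $g_k(\bar p)$ lies in the relative interior of $\partial h_k(\bar z_k)$. The case $\alpha=1$ covers seminorm costs at the zero solution.

Given such a multiplier, put $\bar w^*=T^*\bar p$. The *loss* of a set $E\supset\partial V(\bar w)$ is

$$\operatorname{loss}E=\inf\big\{\tau\ge1\mid E-\bar w^*\subset\tau(\partial V(\bar w)-\bar w^*)\big\}.$$

### 2.4 Some facts from functional analysis and probability

Let $\lambda_m$ be the maximal absolute projection constant of real $m$-dimensional normed spaces.

**Proposition 2** (see [9, Section 1] and the references there). *Every subspace of dimension at most $m$ of a normed space is the range of a projection of norm at most $\lambda_m$. For every $\lambda<\lambda_m$ there are $d$ and an $m$-dimensional subspace of $\ell_\infty^d$ onto which every projection has norm at least $\lambda$.*

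One has $\lambda_1=1$, $\lambda_2=4/3$ [6] and $\lambda_3=(1+\sqrt5)/2$ [9]. In general $\lambda_m\le\sqrt m$ [15], and this order is sharp [13]. Throughout,

$$\Lambda=1+(1+\alpha)\lambda_m.$$

In Euclidean spaces, $|\cdot|$ is the norm, while $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ are the operator and Hilbert–Schmidt norms. The following form of the Hanson–Wright inequality follows from [1] and the convex concentration inequality of [16].

**Proposition 3.** *Let $\zeta=(\zeta_1,\dots,\zeta_L)$ consist of independent centered random vectors in $\mathbb R^d$ with $|\zeta_t|\le K$. There is $c=c(K,d)>0$ such that, for every matrix $A\ne0$ and every $a>0$,*

$$\mathbb P\big(|\langle\zeta,A\zeta\rangle-\mathbb E\langle\zeta,A\zeta\rangle|\ge a\big)\le2\exp\Big(-c\min\Big\{\frac{a^2}{\|A\|_{\rm HS}^2},\frac a{\|A\|}\Big\}\Big).$$

## 3 A Lower Bound for Sums of Sublinear Functions

This section proves Theorem 1, the main tool for the control problem. Fix $m\ge1$, $\alpha\ge1$ and $1<\tau<\Lambda$. We begin with a single summand.

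**Lemma 1.** *There are Euclidean spaces $X$ and $U$ with $\dim U=m$, and an $\alpha$-balanced polyhedral sublinear function $q$ on $Z=X\times U$, positive off the origin, such that*

$$\max_{q(x,u)\le1}\Big[q\big((x,Fx)+\zeta\big)+q\big((0,u-Fx)-\zeta\big)\Big]\ge\tau\tag{6}$$

*for every linear map $F:X\to U$ and every $\zeta\in Z$.*

*Proof.* Choose $\lambda<\lambda_m$ and an integer $n$ with $1+(1+\alpha)\lambda(1-1/n)\ge\tau$. Let $Y\subset\ell_\infty^d$ be the subspace given by Proposition 2. Put $Z=(\mathbb R^d)^{2n}$ and

$$\iota y=(y,-y,\dots,y,-y)\quad(y\in\mathbb R^d),\qquad q(z)=\max_l\max\{z_l,-\alpha z_l\}.$$

Let $U=\iota Y$, let $X$ be a complement of $U$, and give $X\times U$ a product Euclidean structure. The function $q$ is $\alpha$-balanced, and $\{q\le1\}=[-1/\alpha,1]^{2nd}$.

Given $F$, define $Q:Z\to Y$ by $\iota Q(x,u)=(0,u-Fx)$. Since $Q\iota$ projects $\mathbb R^d$ onto $Y$, some row $Q_i$ of $Q$ has $\ell_1$-norm $a\ge\lambda$.

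There are $n$ disjoint pairs of coordinates $(l^+,l^-)$ with $(\iota y)_{l^\pm}=\pm y_i$. Choose one with $|Q_{il^+}|+|Q_{il^-}|\le a/n$. Among the points of the cube $\{q\le1\}$ whose coordinates $l^+$ and $l^-$ both equal $-1/\alpha$, let $z^+$ maximize and $z^-$ minimize $Q_iz$. Then

$$Q_iz^+-Q_iz^-\ge(1+1/\alpha)\,a\,(1-1/n).$$

Since $q(z)\ge-\alpha z_l$ for every $l$, we have

$$q(z^\pm-\iota Qz^\pm+\zeta)\ge1\pm\alpha Q_iz^\pm-\alpha\zeta_{l^\pm},\qquad q(\iota Qz^\pm-\zeta)\ge\pm\alpha Q_iz^\pm+\alpha\zeta_{l^\mp}.$$

The four right-hand sides add up to $2+2\alpha(Q_iz^+-Q_iz^-)\ge2\tau$. Hence $z^+$ or $z^-$ gives (6). □

We identify the Euclidean spaces with their duals, and write $\mu(z)$ for $\langle\mu,z\rangle$.

**Lemma 2.** *One can choose $X,U,q$ in Lemma 1 and a finitely supported random triple $(z,\mu,\nu)$ with the following properties. The vector $z=(x,u)$ satisfies $q(z)\le1$, the covariance matrix of $x$ is positive definite, and $\mu,\nu\in\partial q(0)$. Moreover, writing $\mu-\nu=(\gamma,\beta)\in X\times U$,*

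$$\mathbb E\gamma=0,\qquad\mathbb E\beta=0,\qquad\mathbb E[\beta x^{\mathsf T}]=0,\qquad\tau_1:=\mathbb E[\mu(x,0)+\nu(0,u)]>\tau.\tag{7}$$

*Proof.* Apply Lemma 1 with some $\tau'\in(\tau,\Lambda)$. The left-hand side of (6) is the maximum of the finitely many affine functions

$$(F,\zeta)\mapsto\mu(x,0)+\nu(0,u)+\langle\beta,Fx\rangle+\langle\mu-\nu,\zeta\rangle,$$

where $z$ is a vertex of $\{q\le1\}$ and $\mu,\nu$ are vertices of $\partial q(0)$. By linear programming duality, some convex combination of these functions is a constant not less than $\tau'$. Its weights define a distribution satisfying (7).

Mix it with a small multiple of the distribution in which $\mu=\nu=0$ and $z$ is a uniformly chosen vertex of $\{q\le1\}$. This preserves (7) and makes the covariance of $x$ positive definite. □

Fix this distribution and take $L$ independent copies, indexed by $t=1,\dots,L$. Bold letters denote sequences, such as $\mathbf x=(x_t)\in X^L$ and $\boldsymbol\beta=(\beta_t)\in U^L$. For $v\in U^L$ put $\|v\|_1=\sum_t|v_t|$.

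The next two lemmas say that a given linear map, whatever its norm, is unlikely to send any point near $\mathbf x$ to a vector correlated with $\boldsymbol\beta$.

**Lemma 3.** *There are constants $c_1\in(0,1]$ and $C_1$, depending only on the distribution, with the following property. Let $1\le r\le L$ be an integer, let $F:X^L\to U^L$ be linear, and let $H\subset X^L$ be a subspace with $\dim H<r$. Then, with probability at least $1-6e^{-c_1r}$,*

$$|\langle\boldsymbol\beta,F\sigma\rangle|\le C_1\sqrt r\,|F\sigma|\qquad\text{for all }\sigma\text{ with }\operatorname{dist}(\sigma,\mathbf x+H)\le c_1r/\sqrt L.$$

*Proof.* Put $\tilde{\mathbf x}=\mathbf x-\mathbb E\mathbf x$, $H'=H+\mathbb R\,\mathbb E\mathbf x$ and $G=FH'$. Let $P_G$ be the orthogonal projection onto $G$. Take a singular value decomposition

$$(I-P_G)F=\sum_js_ja_jb_j^{\mathsf T},\qquad s_1\ge s_2\ge\dots>0.$$

Let $s=s_r$, with $s=0$ if the rank is less than $r$. Define

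$$F'=\sum_{j>r}s_ja_jb_j^{\mathsf T},\qquad F''=\sum_j\min\{s_j,s\}\,a_jb_j^{\mathsf T},\qquad S=\|F''\|_{\rm HS}.$$

Both operators have operator norm at most $s\le S/\sqrt r$ and Hilbert–Schmidt norm at most $S$. Let $P$ be the orthogonal projection onto $G+\operatorname{span}\{a_j\mid j\le r\}$. Its rank is at most $2r$.

Choose $K,\kappa>0$ with $|(x-\mathbb Ex,\beta)|\le K$ and $\operatorname{Cov}x\succeq\kappa^2I$. By (7) and independence,

$$\mathbb E|P\boldsymbol\beta|^2\le2K^2r,\qquad\mathbb E\langle\boldsymbol\beta,F'\tilde{\mathbf x}\rangle=0,\qquad\mathbb E|F''\tilde{\mathbf x}|^2\ge\kappa^2S^2.$$

The matrix $(F'')^{\mathsf T}F''$ has operator norm at most $S^2/r$ and Hilbert–Schmidt norm at most $S^2/\sqrt r$. Apply Proposition 3 to these three quadratic forms. For a small $c_1\le\min\{1,\kappa/4\}$, with probability at least $1-6e^{-c_1r}$ we get

$$|P\boldsymbol\beta|\le2K\sqrt r,\qquad|\langle\boldsymbol\beta,F'\tilde{\mathbf x}\rangle|\le\sqrt r\,S,\qquad|F''\tilde{\mathbf x}|\ge\kappa S/2.$$

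The last two bounds are trivial if $S=0$.

Now let $\sigma\in\tilde{\mathbf x}+\xi+H'$ with $|\xi|\le c_1r/\sqrt L$, and put $v=F\sigma$. Then $s|\xi|\le c_1S\sqrt{r/L}$, so

$$|v|\ge|(I-P_G)v|\ge|F''(\tilde{\mathbf x}+\xi)|\ge\kappa S/4.$$

Since $v=Pv+F'(\tilde{\mathbf x}+\xi)$ and $|\boldsymbol\beta|\le K\sqrt L$, it follows that

$$|\langle\boldsymbol\beta,v\rangle|\le2K\sqrt r\,|v|+(1+K)\sqrt r\,S\le\big(2K+4(1+K)/\kappa\big)\sqrt r\,|v|.\qquad\square$$

A sum of stage costs controls only $\|v\|_1$. We therefore pass to this norm, at the price of discarding a few stages.

**Lemma 4.** *For every $\delta\in(0,1)$ there are $\eta>0$ and $L_0$ such that, for all $L\ge L_0$, all linear $F:X^L\to U^L$ and all subspaces $H\subset X^L$ with $\dim H\le\eta L$, the following holds with probability at least $1-e^{-\eta L}$.*

$(*)$ *Whenever $\operatorname{dist}(\sigma,\mathbf x+H)\le\eta\sqrt L$ and $v=F\sigma$, there is $J\subset\{1,\dots,L\}$ with*

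$$|J|\le\delta L,\qquad\Big|\sum_{t\notin J}\langle\beta_t,v_t\rangle\Big|\le\delta\|v\|_1.$$

*Proof.* Let $j_0$ be a large integer and put $\eta=4^{-j_0}$. For $j_0<j\le2j_0$ put $r_j=\lceil3j2^{-j}L/c_1\rceil$. If $j_0$ and then $L$ are large, we have

$$\eta L<c_1r_j,\qquad r_j\le8j_02^{-j}L/c_1\le L.$$

There are at most $(e2^j)^{2^{-j}L}\le\exp(2j2^{-j}L)$ sets $J$ with $|J|\le2^{-j}L$. For each such $j$ and $J$, apply Lemma 3 with $r=r_j$ to the map obtained from $F$ by setting the output blocks in $J$ to zero. The total failure probability is at most $6\sum_j\exp(-j2^{-j}L)$, which is below $e^{-\eta L}$ for large $L$. Outside this event, every $v$ as in $(*)$ satisfies

$$\Big|\sum_{t\notin J}\langle\beta_t,v_t\rangle\Big|\le C_1\sqrt{8j_0/c_1}\,\Big(2^{-j}L\sum_{t\notin J}|v_t|^2\Big)^{1/2}\tag{8}$$

for all these $j$ and $J$.

We choose $j$ by a dyadic form of Stechkin's inequality. Let $J_j$ index the $\lfloor2^{-j}L\rfloor$ largest of the numbers $|v_t|$, and let $a_j$ be the last factor in (8) for $J=J_j$. For $s\in(0,L]$, let $v^*(s)$ be the $\lceil s\rceil$-th largest of these numbers, and put $d_l=2^{-l}L\,v^*(2^{-l}L)$. Monotonicity of $v^*$ gives

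$$\sum_{l\ge1}d_l\le2\|v\|_1,\qquad a_j^2\le2^{-j}L\int_{2^{-j-1}L}^Lv^*(s)^2\,ds\le\sum_{l=1}^{j+1}2^{l-j}d_l^2.$$

Consequently,

$$\sum_{j=j_0+1}^{2j_0}a_j\le\sum_{l\ge1}d_l\sum_{j\ge l-1}2^{(l-j)/2}\le10\|v\|_1.$$

So $a_j\le10\|v\|_1/j_0$ for some $j$. By (8), the set $J_j$ has the required properties once $2^{-j_0}\le\delta$ and $10C_1\sqrt{8/(c_1j_0)}\le\delta$. □

**Theorem 1.** *Let $X,U,q$ be as in Lemma 2. There is $c>0$ such that, for every large $L$, there are a subspace $\mathcal X\subset X^L$ and a polyhedral norm $\rho$ on $\mathcal X$ for which*

$$f(\sigma,u)=\rho(\sigma)+\sum_{t=1}^Lq(\sigma_t,u_t),\qquad(\sigma,u)\in\mathcal X\times U^L,$$

*has the following property. For every family $\mathcal F$ of at most $e^{cL}$ linear maps $\mathcal X\to U^L$, some linear functional $y$ satisfies $y\le f^F$ for all $F\in\mathcal F$ but does not satisfy $y\le\tau f$.*

*Proof.* Choose $\theta\in(0,1)$ with $(1-\theta)(\tau_1-\theta)>(1+\theta)\tau$. Let $K\ge1$ bound $|x|$, $|\gamma|$ and $|\beta|$, and choose $c_0>0$ with $q(z)\ge c_0|z|$ on $Z$. Put $R=2K^2/\theta$ and take $\delta\in(0,1)$ with

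$$\delta K^2\Big(1+\frac1{\theta c_0}\Big)\le\frac\theta2.\tag{9}$$

Let $\eta$ be given by Lemma 4, and put $n=\lceil(2KR/\eta)^2\rceil$. The constant $c$ will be small, with $4c(n+1)\le\eta$. None of these constants depends on $L$.

*Step 1. A random family.* Let $I$ be an index set with $\lfloor e^{2cL}\rfloor$ elements. Take independent copies $(z_t^i,\mu_t^i,\nu_t^i)$ of our triple, for $i\in I$ and $t\le L$. By (7), Hoeffding's inequality and a union bound, if $c$ is small then, with probability tending to one,

$$\sum_t\big[\mu_t^i(x_t^i,0)+\nu_t^i(0,u_t^i)\big]\ge(\tau_1-\theta)L,\qquad|\langle\boldsymbol\gamma^i,\mathbf x^l\rangle|\le\frac{\theta L}2\tag{10}$$

for all $i\in I$ and all $l\ne i$.

For a linear map $F:X^L\to U^L$, let $\Pi_F$ be the orthogonal projection onto its graph. By comparing volumes, we find a deterministic set $\mathcal N$ of at most $(1+2L)^{(L\dim Z)^2}$ linear maps such that every $F$ has some $\tilde F\in\mathcal N$ with

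$$\|\Pi_F-\Pi_{\tilde F}\|\le1/L.\tag{11}$$

Call $i$ *exceptional* for $\tilde F$ if there are $l_1,\dots,l_n\in I\setminus\{i\}$ such that $(*)$ fails for $(\mathbf x^i,\boldsymbol\beta^i)$, the map $\tilde F$ and $H=\operatorname{span}\{\mathbf x^{l_1},\dots,\mathbf x^{l_n}\}$. We claim that, with probability tending to one,

$$\text{every }\tilde F\in\mathcal N\text{ has fewer than }(n+1)L^2\text{ exceptional indices.}\tag{12}$$

Suppose that (12) fails for $\tilde F$. We can then choose, one after another, $L^2$ tuples $(i,l_1,\dots,l_n)$ for which $(*)$ fails, so that the first entry of each tuple occurs in no earlier tuple.

Fix such a sequence of tuples. For each of them, the sample indexed by its first entry is independent of the samples indexed by its other entries and by the earlier tuples. By Lemma 4 and successive conditioning, all $L^2$ failures occur with probability at most $e^{-\eta L^3}$. Hence (12) fails with probability at most

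$$|\mathcal N|\,|I|^{(n+1)L^2}e^{-\eta L^3}\le|\mathcal N|\,e^{-\eta L^3/2},$$

which tends to zero. Fix a realization satisfying (10) and (12).

*Step 2. The norm and the functionals.* Put $\mathcal X=\operatorname{span}\{\mathbf x^l\mid l\in I\}$ and

$$\rho(\sigma)=\theta L\min\Big\{\sum_l|a_l|\ \Big|\ \sigma=\sum_la_l\mathbf x^l\Big\},$$

$$y^i(\sigma,u)=(1-\theta)\sum_t\big[\mu_t^i(\sigma_t,0)+\nu_t^i(0,u_t)\big].$$

At the point $(\mathbf x^i,\mathbf u^i)$ we have $f\le(1+\theta)L$ and $y^i\ge(1-\theta)(\tau_1-\theta)L$. Thus no $y^i$ satisfies $y^i\le\tau f$.

*Step 3. One map excludes few functionals.* Let $F:\mathcal X\to U^L$ be linear. Extend it to $X^L$ and choose $\tilde F$ as in (11). We show that $y^i\le f^F$ whenever $i$ is not exceptional for $\tilde F$.

For $\sigma\in\mathcal X$ put $v=F\sigma$ and

$$\varphi_t=q(\sigma_t,v_t)-\mu_t^i(\sigma_t,0)-\nu_t^i(0,v_t).$$

Since $q\ge\mu_t^i$ and $q\ge\nu_t^i$,

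$$\varphi_t\ge\langle\beta_t^i,v_t\rangle,\qquad\varphi_t\ge-\langle\gamma_t^i,\sigma_t\rangle.\tag{13}$$

Since also $q\ge(1-\theta)\nu_t^i$, for every $u$ we have

$$f^F(\sigma,u)-y^i(\sigma,u)\ge\Delta:=\rho(\sigma)+\theta\sum_tq(\sigma_t,v_t)+(1-\theta)\sum_t\varphi_t.$$

Suppose that $\Delta<0$. After scaling, $\rho(\sigma)=\theta L$ and $\sigma=\sum_la_l\mathbf x^l$ with $\sum_l|a_l|=1$. Then $|\sigma_t|\le K$, so $\varphi_t\ge-K^2$. The inequality $\Delta<0$ therefore implies

$$\sum_t\varphi_t<-\theta L,\qquad\|v\|_1\le\frac{K^2L}{\theta c_0}.\tag{14}$$

By (13), (14) and (10),

$$\theta L<\langle\boldsymbol\gamma^i,\sigma\rangle\le|a_i|K^2L+\theta L/2.$$

Hence $|a_i|\ge1/R$, and $\sigma/a_i-\mathbf x^i$ is the mean of a random vector with values in $\{0\}\cup\{\pm R\mathbf x^l\mid l\ne i\}$.

We use Maurey's sampling argument [18]. The average of $n$ independent copies of this vector has mean square error at most $R^2K^2L/n\le\eta^2L/4$. So there is a subspace $H$, spanned by $n$ vectors $\mathbf x^l$ with $l\ne i$, such that

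$$\operatorname{dist}(\sigma/a_i,\mathbf x^i+H)\le\eta\sqrt L/2.$$

Let $(\tilde\sigma,\tilde v)=\Pi_{\tilde F}(\sigma,v)$, so that $\tilde v=\tilde F\tilde\sigma$. By (11) and (14), this point lies within $C_2:=K+K^2/(\theta c_0)$ of $(\sigma,v)$. For large $L$ we have $RC_2\le\eta\sqrt L/2$. As $i$ is not exceptional, $(*)$ applies to $\tilde\sigma/a_i$. By homogeneity, there is a set $J$ with

$$|J|\le\delta L,\qquad\Big|\sum_{t\notin J}\langle\beta_t^i,\tilde v_t\rangle\Big|\le\delta\|\tilde v\|_1.$$

Use the first bound in (13) outside $J$, and $\varphi_t\ge-K^2$ on $J$. Since $\|\tilde v-v\|_1\le C_2\sqrt L$, we obtain from (9) and (14) that

$$\sum_t\varphi_t\ge-\delta\|v\|_1-\delta K^2L-(K+1)C_2\sqrt L\ge-\frac{\theta L}2-(K+1)C_2\sqrt L.$$

This contradicts (14) once $L$ exceeds a bound independent of $F$ and $i$. Hence $y^i\le f^F$.

*Step 4. Counting.* By (12) and Step 3, at most $(n+1)L^2e^{cL}$ indices $i$ violate $y^i\le f^F$ for some $F\in\mathcal F$. For large $L$ this number is less than $|I|$. Any remaining index gives the required functional. □

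## 4 Sharp Bounds for the Control Problem

We begin with what all feedbacks, and a single feedback, can achieve.

**Theorem 2.** *(a) One has $\partial V(\bar w)=\bigcap_FE(F)$, where the intersection is over all feedbacks.*

*(b) If $\dim U_k\le m$ for all $k$ and $\bar p$ is an $\alpha$-balanced multiplier, then $\operatorname{loss}E(F)\le\Lambda$ for some feedback $F$.*

*Proof.* (a) Let $w^*$ belong to every $E(F)$, and let $(z,w)$ be a variation. By the Hahn–Banach theorem, there is a feedback with $F_kx_k=u_k$ whenever $x_k\ne0$. By (4) and Proposition 1(b),

$$\langle w^*,w\rangle\le\sum_kq_k^F(z_k)=\sum_kq_k(z_k).$$

So $w^*\in\partial V(\bar w)$. The reverse inclusion is part of Proposition 1.

(b) Fix $k<N$ and write $q=\bar q_k$. Let $\pi$ be the quotient map of $X_k\times U_k$ onto the normed space defined by the continuous seminorm $\|\cdot\|_q$. By Proposition 2, there is a projection $P$ of norm at most $\lambda_m$ onto $\pi(\{0\}\times U_k)$. Using a linear right inverse of $u\mapsto\pi(0,u)$ on this subspace, we obtain a continuous linear operator $F_k$ with

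$$\pi(0,F_kx)=-P\pi(x,0).$$

For $z=(x,u)$ and $z'=(0,u-F_kx)$ we then have $\pi z'=P\pi z$. Hence

$$q^{F_k}(z)=q(z-z')+q(z')\le q(z)+\|z'\|_q\le q(z)+\lambda_m\|z\|_q\le\Lambda q(z).$$

The resulting feedback satisfies

$$q_k^F-g_k(\bar p)=\bar q_k^F\le\Lambda\bar q_k,\qquad k=0,\dots,N.\tag{15}$$

If $p$ solves (3), then $g_k(p-\bar p)\le\Lambda\bar q_k$ for all $k$. Since the normal cone is convex, $\bar p+(p-\bar p)/\Lambda$ is a multiplier. The assertion follows from Proposition 1(a). □

The next theorem is the main result.

**Theorem 3.** *Let $m\ge1$, $\alpha\ge1$ and $1<\tau<\Lambda$. Consider finite-dimensional problems with $\dim U_k\le m$, a fixed initial state, polyhedral costs and an $\alpha$-balanced multiplier.*

*(a) There is such a problem with $N=2$, satisfying the kernel condition (2), in which $\operatorname{loss}E(F)\ge\tau$ for every feedback $F$.*

*(b) There is $c=c(m,\alpha,\tau)>0$ such that, for every large $N$, there is such a problem with horizon $N$ and $\dim X_k\le N/c$ in which*

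$$\operatorname{loss}\bigcap_{F\in\mathcal F}E(F)\ge\tau$$

*for every nonempty family $\mathcal F$ of at most $e^{cN}$ feedbacks.*

*Proof.* In both constructions, all spaces and costs that are not mentioned are zero. In particular, $C=X_0=\{0\}$. The costs will be $\alpha$-balanced sublinear functions. Thus, at $\bar w=0$, the zero process is a solution, $q_k=h_k$, and $\bar p=0$ is an $\alpha$-balanced multiplier.

(a) Take $X,U,q$ from Lemma 1 and set

$$x_1=w_0\in X,\qquad x_2=w_1-u_1\in U,\qquad h_1=q,\qquad h_2=q(0,\cdot).\tag{16}$$

Both $T_0$ and $T_1$ are identity operators. By subadditivity, for fixed $w$, the sums $\sum_kq_k(z_k)$ and $\sum_kq_k^F(z_k)$ are smallest at $u_1=w_1$. Their minima are $q(w)$ and $q^{F_1}(w)$. Proposition 1 gives

$$\partial V(0)=\partial q(0),\qquad E(F)=\partial q^{F_1}(0).$$

Hence $\operatorname{loss}E(F)=\max\{q^{F_1}(z)\mid q(z)\le1\}$. This is at least $\tau$, by (6) with $\zeta=0$.

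(b) Put $L=\lfloor(N-1)/2\rfloor$ and take $\mathcal X,\rho,f$ from Theorem 1. For $t=1,\dots,L$, let

$$X_1=W_0=\mathcal X,\qquad X_{2t}=\mathcal X\times U,\qquad X_{2t+1}=\mathcal X,\qquad U_{2t-1}=W_{2t-1}=U.$$

The state equations are

$$x_1=w_0,\qquad x_{2t}=(x_{2t-1},\,w_{2t-1}-u_{2t-1}),\qquad x_{2t+1}=\text{the first component of }x_{2t}.$$

The costs are

$$h_{2t-1}(\sigma,u)=q(\sigma_t,u),\qquad h_{2t}(\sigma,d)=q(0,d),\qquad h_{2L+1}(\sigma)=\rho(\sigma),$$

where $(\sigma,d)$ denotes the state $x_{2t}$. If $N$ is even, the last stage is trivial.

Identify $w$ with $(w_0,(w_{2t-1})_t)\in\mathcal X\times U^L$. Identify a feedback with the linear map $F=(F_{2t-1})_t:\mathcal X\to U^L$. As in (a), both sums in Proposition 1 are smallest when $u_{2t-1}=w_{2t-1}$ for all $t$, and their minima are $f(w)$ and $f^F(w)$. Therefore

$$\partial V(0)=\{y\mid y\le f\},\qquad E(F)=\{y\mid y\le f^F\}.$$

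Theorem 1 gives a point of $\bigcap_{F\in\mathcal F}E(F)$ outside $\tau\,\partial V(0)$ whenever $|\mathcal F|\le e^{cL}$. Since $L\ge N/3$ for large $N$ and $\dim X_k\le L\dim X+m$, it remains to decrease $c$. □

We now show that the exponential order in Theorem 3(b) is the right one, and that its examples must violate (2). We need a covering lemma.

**Lemma 5.** *Let $Q$ be an $\alpha$-balanced sublinear function on a vector space $\mathcal T$. Let $\Psi:\mathcal T\to\mathbb R^d$ be linear, let $D$ be dense in $\Psi(\mathcal T)$, and let $0<\varepsilon\le1$. There is $D_0\subset D$ with $|D_0|\le(9\alpha/\varepsilon)^d$ and the following property. If a linear functional $\ell$ is majorized by a positive multiple of $Q$, and $\ell\le Q$ on $\Psi^{-1}(D_0)$, then $\ell\le(1+\varepsilon)Q$.*

*Proof.* Give $\Psi(\mathcal T)$ the quotient seminorm of $\|\cdot\|_Q$. Let $D_0$ be a maximal set of points of $D$ that have seminorm less than $1+\alpha$ and mutual distances greater than $\varepsilon/2$. Comparing volumes modulo the kernel of the seminorm gives

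$$|D_0|\le\big(1+4(1+\alpha)/\varepsilon\big)^d\le(9\alpha/\varepsilon)^d.$$

By density, every point of seminorm at most $1+\alpha$ lies within $\varepsilon/2$ of $D_0$.

Let $a\ge1$ be the least number with $\ell\le aQ$. If $Q(\zeta)\le1$ and $\delta>\varepsilon/2$, there is $\zeta'\in\Psi^{-1}(D_0)$ with $\|\zeta-\zeta'\|_Q\le\delta$. Then

$$\ell(\zeta)\le Q(\zeta')+aQ(\zeta-\zeta')\le1+Q(\zeta'-\zeta)+aQ(\zeta-\zeta')\le1+a\delta.$$

Hence $a\le1+a\varepsilon/2$, and so $a\le1+\varepsilon$. □

**Theorem 4.** *Suppose that $C$ is a single point, that $\dim U_k\le m$ for all $k$, and that $\bar p$ is an $\alpha$-balanced multiplier. Let $0<\varepsilon\le1$ and $b=(10\alpha/\varepsilon)^{m+1}$. Then there is a family $\mathcal F$ of at most $b^N$ feedbacks with*

$$\operatorname{loss}\bigcap_{F\in\mathcal F}E(F)\le1+\varepsilon.$$

*If the kernel condition (2) holds, at most $b$ feedbacks suffice.*

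*Proof.* In both cases we include in $\mathcal F$ a feedback satisfying (15).

*The general case.* The variations form a vector space $\mathcal T$, and $Q=\sum_k\bar q_k(z_k)$ is $\alpha$-balanced on it. Let $I$ be the set of $k<N$ for which $x_k$ does not vanish identically on $\mathcal T$. For $k\in I$, choose $x_k^*\in X_k^*$ such that $\langle x_k^*,x_k\rangle$ does not vanish identically either. Put

$$\Psi(z,w)=\big(\langle x_k^*,x_k\rangle,u_k\big)_{k\in I}.$$

Let $D$ consist of the points $(s_k,u_k)_{k\in I}$ of $\Psi(\mathcal T)$ with all $s_k\ne0$. This set is dense, so Lemma 5 applies with $d\le(m+1)N$. For each point of $D_0$, add to $\mathcal F$ the feedback

$$F_kx=\frac{\langle x_k^*,x\rangle}{s_k}\,u_k\quad(k\in I),\qquad F_k=0\quad(k\notin I).\tag{17}$$

By (4), $\sum_k\bar q_k^F=Q$ on the fiber of $\Psi$ over that point. Also $|\mathcal F|\le1+(9\alpha/\varepsilon)^{(m+1)N}\le b^N$.

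Let $w^*\in\bigcap_{F\in\mathcal F}E(F)$, and put $\ell(z,w)=\langle w^*-\bar w^*,w\rangle$. By Proposition 1 and (5), $\ell\le\sum_k\bar q_k^F$ for all $F\in\mathcal F$. Now (15) and Lemma 5 give $\ell\le(1+\varepsilon)Q$. This means that $\bar w^*+(w^*-\bar w^*)/(1+\varepsilon)\in\partial V(\bar w)$.

*The case of the kernel condition.* For each $1\le k<N$ with $X_k\ne\{0\}$, choose $x_k^*\ne0$. Apply Lemma 5 on $X_k\times U_k$ with

$$Q=\bar q_k,\qquad\Psi(x,u)=(\langle x_k^*,x\rangle,u),\qquad D=\{(s,u)\mid s\ne0\}.$$

The formula in (17) gives a list of at most $(9\alpha/\varepsilon)^{m+1}$ operators for stage $k$. Repeat entries so that the lists have equal length. Let the $j$-th feedback use the $j$-th operator of every list, and zero at the remaining stages. Then $|\mathcal F|\le b$.

Let $w^*\in\bigcap_{F\in\mathcal F}E(F)$. By (2), the corresponding solutions of (3) all have the same $p_1,\dots,p_N$. For $k\ge1$ we therefore have $g_k(p-\bar p)\le\bar q_k^F$ for every $F\in\mathcal F$. By (15) and Lemma 5,

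$$g_k(p-\bar p)\le(1+\varepsilon)\bar q_k.\tag{18}$$

If $k=N$ or $X_k=\{0\}$, then (18) holds directly, because $\bar q_k^F=\bar q_k$.

For $k=0$, system (3) gives $-B_0^*p_1\le q_0(0,\cdot)$. By the Hahn–Banach theorem we can choose $p_0$ with $g_0(p)\le q_0$. This choice is admissible because $N(\bar x_0;C)=X_0^*$. Thus (18) holds for all $k$, and $\bar p+(p-\bar p)/(1+\varepsilon)$ is a multiplier. □

**Remark.** By Theorems 2 and 3, the best loss that any fixed number of feedbacks can guarantee, over all problems with at most $m$ inputs and an $\alpha$-balanced multiplier, is exactly $\Lambda$. The examples in Theorem 3(b) have state dimension growing with $N$, and the norm $\rho$ is generated by exponentially many vectors. We do not determine the best constant for a prescribed state dimension.

## 5 Applications

In the following examples $N=2$, $X_0=\{0\}$ and $\bar w=0$, and the reference solution is zero. Costs that are not mentioned vanish. All assumptions of the upper estimate in [3] hold.

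The first example shows that the original estimate admits no bound.

**Example 1.** Consider the scalar problem with $x_1=w_0$, $x_2=w_1$ and

$$h_1(x_1,u_1)=|x_1-u_1|+\delta|u_1|,\qquad0<\delta<1.$$

Here $m=\alpha=1$ and $V(w)=\delta|w_0|$. By Proposition 1,

$$E(F)=[-a,a]\times\{0\},\qquad a=|1-F_1|+\delta|F_1|.$$

So $E(0)$ has loss $1/\delta$, while the feedback $F_1=1$ gives $\partial V(0)$ exactly.

The next example exhibits the constant $3$ for a single input.

**Example 2.** In (16), take $X=\mathbb R^n$ with $n\ge2$, $U=\mathbb R$ and $q(x,u)=\max_i|x^i-u|$. Write $F_1x=\sum_if_ix^i$ and $\mathbf 1=(1,\dots,1)$.

If $\sum_if_i\ne1$, then $q(\mathbf 1,1)=0<q^{F_1}(\mathbf 1,1)$, and the loss is infinite. Otherwise, choose $i$ with $f_i\le1/n$ and put $x=\mathbf 1-2e_i$. Then $q(x,0)=1$ and $F_1x\ge1-2/n$, so

$$q^{F_1}(x,0)\ge1+2F_1x\ge3-4/n.$$

Thus every feedback has loss at least $3-4/n$, whereas Theorem 2 guarantees one with loss at most $3$.

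The last two examples concern the assumptions. Without a balanced multiplier, finitely many feedbacks need not give any finite factor.

**Example 3.** In Example 1, replace the cost by $h_1(x,u)=\sqrt{x^2+u^2}-u+u^2$. The solution at $\bar w=0$ is unique. Since $\inf_uq_1(x,u)=0$ for every $x$, Proposition 1 gives $\partial V(0)=\{0\}$. On the other hand,

$$E(F)=\Big[-F_1-\sqrt{1+F_1^2},\ -F_1+\sqrt{1+F_1^2}\Big]\times\{0\}.$$

Every finite intersection of these sets contains a nondegenerate segment, although the intersection of all of them is $\{0\}$.

Finally, Theorem 2 does not extend to costs that couple the state with the parameter.

**Example 4.** Let $x_1=u_0+w_0$ and $x_2=w_1$ be scalar, and let the only cost be $h_1(x_1,w_1)=|x_1-w_1|$. Then $V\equiv0$. Feedback changes nothing here, since $X_0=\{0\}$ and $u_1$ enters neither the dynamics nor the cost. The adjoint system of [3] gives $p_1=p_2=0$ and $w_1^*\in\partial_{w_1}h_1(0,0)$. The estimate is therefore $\{0\}\times[-1,1]$ for every feedback.
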